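# Approximating multicast and two-stage network design problems with node costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study buy at bulk network design with node costs when a commodity is a multicast group or, more generally, a set of at most $k$ pairs. A commodity loads a node only once, however many of its branches meet there. A node $v$ with load $f$ costs $w(v)g(f)$, where $g$ is concave. With edge costs, ratio $O(\log n)$ is achievable for every $g$ and $k$. We show that with node costs the answer depends on the shape of $g$, through an explicit quantity $\rho_g(k,\Delta)$ between $1$ and $k$.

For instances of size $N$ with integer demands, given in unary and summing to $\Delta$, we give a randomized $O(\rho_g(k,\Delta)\log^3N)$-approximation algorithm. Conversely, for all $g,k,\Delta$, a randomized reduction maps 3SAT formulas of size $\nu$ to instances of size $\nu^{O(\log 2k\Delta)}$ with gap $\Omega(\rho_g(k,\Delta))$. For $g(f)=f^a$ with $0<a<1$, our ratio is $O(k^{a/2}\log^3N)$. Unless NP has randomized quasi-polynomial time algorithms, the exponent $a/2$ is optimal, and ratio $2^{\log^{1-\varepsilon}N}$ is impossible.

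Rent-or-buy functions have $\rho_g=1$. This case is *two-stage stochastic Steiner forest* with node costs, a uniform inflation factor, and an explicit list of scenarios. We give a deterministic $O(\log n)$-approximation algorithm for it, which is optimal up to a constant unless P = NP. With two different inflation factors on the nodes, the problem is $2^{\log^{1-\varepsilon}n}$-hard under the quasi-polynomial assumption above.

**Key-words:** Network design, Node costs, Buy at bulk, Multicast, Stochastic Steiner forest, Approximation algorithm, Hardness of approximation.

## 1 Introduction

In a network design problem one pays for the parts of a graph that are used to meet connection requests. Under buy at bulk pricing, the payment for a part is a concave function of its traffic. Costs may be placed on edges or on nodes, and subdividing the edges reduces the first model to the second.

A basic question is how much harder node costs are. Kortsarz and Nutov [18] studied it for buy at bulk, budgeted trees and shallow-light trees, and in each case node costs lost at most polylogarithmic factors. For Steiner trees [17] and for point-to-point buy at bulk [11], logarithmic ratios are now known with node costs.

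This paper considers the common generalization of the last two problems, in which every commodity needs a tree or a forest. Here the two models separate sharply. The edge version has a logarithmic ratio, while the node version can be as hard as Label Cover. We measure the separation in terms of the cost function.

### 1.1 Problems considered

Graphs are undirected and $n=|V|$. A *tariff* is a concave non-decreasing function $g$ on $[0,\infty)$ with $g(0)=0<g(1)$, given by an evaluation oracle. It may jump at $0$.

**Multicast Buy at Bulk (Multicast-BB)**

*Instance:* A graph $G=(V,E)$, node weights $w\ge0$, a tariff $g$, and commodities $i\in I$. Commodity $i$ has a positive integer demand $d_i$ and a nonempty set $D_i$ of at most $k$ pairs of distinct nodes.

*Objective:* Find sets $T_i\subseteq V$ such that $G[T_i]$ connects every pair of $D_i$, minimizing $\sum_v w(v)g(f_v)$, where $f_v=\sum\{d_i: v\in T_i\}$.

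A multicast group consists of the pairs that join one sender to its receivers. Nodes that occur in pairs are *terminals*. We put $N=n+\sum_i d_i|D_i|$ and assume that instances are feasible.

**Two-Stage Steiner Forest (2-SF)**

*Instance:* A graph $G=(V,E)$, node weights $w\geq 0$, an inflation factor $\sigma\ge1$, and a list of scenarios. Scenario $i$ has probability $\pi_i$ and an arbitrary set $D_i$ of pairs.

*Objective:* Find node sets $S$ and $S_i$ such that $G[S\cup S_i]$ connects every pair of $D_i$, minimizing $w(S)+\sigma\sum_i\pi_iw(S_i)$.

In the *non-uniform* version, each node has its own inflation factor, which does not depend on the scenario.

### 1.2 Relations between the problems considered

Multicast-BB with one commodity is node-cost Steiner forest. With $k=1$ it is the buy at bulk problem of [18], with node cost functions $w(v)g$.

The *rent-or-buy* tariffs are $g(f)=\min\{f,M\}$. Once the node sets used by the scenarios of 2-SF are fixed, each node is either bought in the first stage or rented when needed, whichever is cheaper. Thus 2-SF is Multicast-BB with tariff $\min\{f,1\}$ and fractional demands $d_i=\sigma\pi_i$.

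### 1.3 Related work

Klein and Ravi [17] gave an $O(\log n)$-approximation for node-cost Steiner forest. This is optimal up to a constant unless P = NP, since the problem contains Set Cover [22]. For point-to-point buy at bulk with $h$ pairs and node costs, Chekuri et al. [6] obtained ratio $O(\log^4h)$. Kortsarz and Nutov [18] obtained $O(\log^3n)$ for polynomial demands, and Gholami and Hajiaghayi [11] recently obtained $O(\log h)$. Treating every pair as a separate commodity multiplies loads by at most $k$, so [11] gives ratio $O(k\log N)$ for Multicast-BB.

With edge costs, the tree embedding method [2, 9] gives ratio $O(\log n)$ for every tariff and every $k$. Related edge models, in which traffic shares content, are studied in [15, 3]. A superpolylogarithmic lower bound for a different node-cost problem, Group Steiner Tree, appears in [23].

Two-stage Steiner tree [14] and Steiner forest [13] have constant ratios for edge costs and uniform inflation. Gupta, Hajiaghayi and Kumar [12] gave a polylogarithmic ratio for the tree problem with non-uniform inflation on edges. They also proved Label Cover hardness when second-stage prices depend on the scenario. That is the lower bound closest to ours, but in our instances all scenarios see the same prices. Online node-cost Steiner forest is studied in [4, 19]. We know of no earlier logarithmic ratio for 2-SF with node costs.

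### 1.4 Our results

For positive integers $k$ and $\Delta$, define

$$
\rho_g(k,\Delta)=\max_{\substack{1\le x\le y\le\Delta\\ 1\le\tau\le\Delta}}\ \min\left\{\frac{\tau\, g(x)}{g(\tau x)},\ \frac{g(k\tau y)}{\tau\, g(y)}\right\},\tag{1}
$$

where $x,y,\tau$ are integers.

The two terms price two ways of resolving a conflict. Suppose that $\tau$ streams of size $x$ travel together, but prefer different expensive nodes, each of load $y$. Separating the streams loses the first term. Keeping them together lets us use only a $1/\tau$ fraction of the expensive nodes. However, the $k$ branches of a commodity may then no longer meet, and this loses the second term.

**Proposition 1.1** *We always have $1\le\rho_g(k,\Delta)\le k$. Moreover:*

1. *If $g$ is a rent-or-buy tariff, then $\rho_g=1$.*
2. *If $g(f)=f^a$ with $0<a<1$, then $\rho_g\le k^{a/2}$, and $\rho_g\ge k^{a/2}/2$ for $\Delta\ge k^{a/(2-2a)}$.*
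3. *If $g(f)=k+f$ for $f>0$, then $\rho_g\ge k/2$ for $\Delta\ge k$.*
4. *On $[1,\Delta]$, every tariff $g$ is within a factor $4\rho_g(\Delta,\Delta)^2$ of a multiple of a rent-or-buy tariff.*

The calculations are in the Appendix. By parts 1 and 4, rent-or-buy is essentially the only shape for which $\rho_g$ stays bounded.

**Theorem 1.2** *Multicast-BB with total demand at most $\Delta\le N$ admits a randomized algorithm with running time polynomial in $N$ and expected ratio $O(\rho_g(k,\Delta)\log^3N)$.*

For rent-or-buy we obtain the optimal order, with no restriction on the demands.

**Theorem 1.3** *2-SF with uniform inflation and explicitly listed scenarios admits a deterministic polynomial time $O(\log n)$-approximation algorithm. So does Multicast-BB with a rent-or-buy tariff.*

The factor $\rho_g$ also appears as a hardness gap, for every tariff.

**Theorem 1.4** *There are an absolute constant $c>0$ and a randomized reduction with the following properties. Given $g,k,\Delta$ and a 3SAT formula of size $\nu$, it outputs a Multicast-BB instance with tariff $g$, in which every commodity joins at most $k$ terminals to one common root. Both $N$ and the running time are $\nu^{O(\log 2k\Delta)}$. If the formula is satisfiable, then $\mathsf{opt}\le2$. Otherwise $\mathsf{opt}\ge c\,\rho_g(k,\Delta)$ with probability at least $1/3$.*

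The total demand of this instance can exceed $\Delta$. So for an arbitrary tariff, Theorems 1.2 and 1.4 evaluate $\rho_g$ on different ranges of loads. The difference is only a constant factor for the tariffs in parts 1–3 of Proposition 1.1, once $\Delta$ is a suitable polynomial in $k$.

**Corollary 1.5** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, and fix $\varepsilon>0$ and $0<a<1$. Even with a common root, and with unit demands or equally likely scenarios, no polynomial time algorithm has any of the following ratios:*

1. *$k^{a/2-\varepsilon}\,\mathrm{polylog}\,N$ or $2^{\log^{1-\varepsilon}N}$, for Multicast-BB with $g(f)=f^a$;*
2. *$k^{1-\varepsilon}\,\mathrm{polylog}\,N$, for Multicast-BB with $g(f)=k+f$;*
3. *$2^{\log^{1-\varepsilon}n}$, for non-uniform 2-SF with two distinct inflation factors.*

## 2 Algorithm for Multicast-BB

In this section we prove Theorem 1.2. Write $\rho=\rho_g(k,\Delta)$, which can be computed by enumeration. Since $g(f)/f$ is non-increasing, $g$ is subadditive and

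$$g(f)\le g(Z)\,(1+f/Z)\qquad\text{for all } Z>0.\tag{2}$$

We use the following classical result.

**Theorem 2.1 ([7, 16])** *For weighted set cover with $q$ elements, and for non-metric uncapacitated facility location with $q$ clients, the greedy algorithm pays at most $1+\ln q$ times the optimum of the standard LP relaxation.*

We first normalize the instance. Attach a leaf of weight $0$ to every node and move the terminals to these leaves. This at most doubles $N$. Let $\Lambda$ be the maximum, over all pairs, of the least weight of a connecting path. We may assume $\Lambda>0$, and we have $\Lambda g(1)\le\mathsf{opt}\le N\Lambda g(1)$.

Delete the nodes heavier than $N\Lambda$, and raise all weights below $\Lambda/N^2$ to that value. The optimum at most doubles. After scaling, $1\le w(v)\le N^3$ for all $v$, and terminals have weight $1$. Components can be treated separately, so assume that $G$ is connected.

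Give each edge $uv$ the length $(w(u)+w(v))/2$, and let $\delta$ be the resulting metric. A shortest path between distinct nodes $u,v$ has node weight at most $2\delta(u,v)$. The diameter is at most $2^J$, where $J=\lceil4\log_2N\rceil$.

### 2.1 Clusters and hubs

We use the random partitions of [5, 9]. For each $1\le j<J$, choose $R$ uniformly in $[2^j/4,2^j/2]$ and choose a random order of $V$. Assign every node to the first node within distance $R$ of it. This defines a partition $\Pi_j$.

The only *cluster* of level $J$ is $V$. For $1\le j<J$, the clusters of level $j$ are obtained by refining those of level $j+1$ by $\Pi_j$. The clusters of level $0$ are the singletons. A cluster of level $j$ has diameter at most $2^j$. Clusters of different levels are regarded as different, and each has an arbitrary member as its *center*.

Let $A(v)$ consist of $v$ and its neighbors of weight at most $w(v)$. Let $\ell(v)$ be the least $j\ge1$ such that $2^j\ge w(v)$ and $A(v)$ lies in one cluster of level $j$. Call this cluster $M(v)$, and put $W(v)=2^{\ell(v)}$.

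**Lemma 2.2** $\mathbb E[W(v)]=O(\log n)\,w(v)$.

**Proof:** This is the argument of [9], applied to a ball. Put $\omega=w(v)$, so that $A(v)$ lies within distance $\omega$ of $v$. Number the nodes $c_1,c_2,\dots$ by distance from $v$.

Fix $j$ with $2^j\ge8\omega$. Let $c_s$ be the first node in the random order with $\delta(v,c_s)\le R+\omega$. If $\Pi_j$ splits $A(v)$, then $|R-\delta(v,c_s)|\le\omega$, and $c_s$ precedes $c_1,\dots,c_{s-1}$. For a fixed $s$, these two events hold together with probability at most $8\omega/(2^js)$. They require $2^j/8\le\delta(v,c_s)\le5\cdot2^j/8$, which holds for at most three values of $j$.

Either $W(v)<16\omega$, or $W(v)=2^{j+1}$ for some $j$ such that $2^j\ge 8\omega$ and $\Pi_j$ splits $A(v)$. Hence $\mathbb E[W(v)]\le16\omega+48\omega\sum_{s\le n}1/s$. $\square$

A node $v$ *serves* a cluster $C$ of level $j$ if $\ell(v)>j$ and $A(v)\cap C\ne\emptyset$. In that case $C\subseteq M(v)$. A cluster *separates* commodity $i$ if it contains exactly one node of some pair of $D_i$.

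**Lemma 2.3** *In time polynomial in $N$ one can find sets $H_i\subseteq V$, the hubs of $i$, such that every cluster separating $i$ is served by a node of $H_i$. Put $h_v=\sum\{d_i:v\in H_i\}$ and $K=\sum_vW(v)g(h_v)$. Then $\mathbb E[K]=O(\log^2N)\,\mathsf{opt}$.*

**Proof:** The sets $T_i^*$ of an optimal solution have the covering property. Indeed, if $C$ separates $i$, then some edge of $G[T_i^*]$ leaves $C$. Let $v$ be its heavier end. Both ends lie in $A(v)$, so $v$ serves $C$. By Lemma 2.2, the value of $K$ for these sets has expectation $O(\log n)\,\mathsf{opt}$.

Now form a set cover instance whose elements are the pairs $(C,i)$ such that $C$ separates $i$. For each $v\in V$ and $I'\subseteq I$ there is a set of cost $W(v)g(\sum_{i\in I'}d_i)$. It covers $(C,i)$ if $i\in I'$ and $v$ serves $C$. A best greedy step is found by solving a knapsack problem for every $v$ and every total demand. Theorem 2.1 loses a factor $O(\log N)$. Merging the chosen sets that have the same $v$ does not increase the cost. $\square$

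### 2.2 From hubs to routes

A *step* is an ordered pair $e=(C,M)$ of clusters. Let $j(e)$ be the level of $C$. A node $v$ *realizes* $e$ if it serves $C$ and $M(v)=M$.

**Lemma 2.4** *For every commodity $i$ one can compute a set $\mathcal E_i$ of steps such that:*

1. *every step of $\mathcal E_i$ is realized by a node of $H_i$;*
2. *for every $\{s,t\}\in D_i$, the steps of $\mathcal E_i$, viewed as undirected edges, connect the level-$0$ clusters $\{s\}$ and $\{t\}$;*
3. *at most $2k$ steps of $\mathcal E_i$ end at any one cluster;*
4. *every step of $\mathcal E_i$ starts at the level-$0$ cluster of a terminal of $i$, or at the end of another step of $\mathcal E_i$.*

**Proof:** Fix $\{s,t\}\in D_i$, and let $L$ be the least level at which $s$ and $t$ share a cluster. Start at $\{s\}$. While the current cluster has level below $L$, it separates $i$, so we can choose $v\in H_i$ serving it and step to $M(v)$. This walk ends at a cluster $M_s$ that contains both $s$ and $t$. Define $M_t$ in the same way.

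If the two clusters have the same level, they coincide. Otherwise, say $M_t$ has the lower level. The last hub on the walk from $s$ serves a cluster contained in $M_t$, so it realizes $(M_t,M_s)$. Append this step to the walk from $t$.

Let $\mathcal E_i$ consist of the steps of all these walks. There are at most $2k$ walks, and levels increase strictly along each of them. $\square$

Suppose that $v$ realizes a step $e=(C,M)\in\mathcal E_i$. We join the centers of $C$ and $M$ by two shortest paths:

- the *entry path*, from the center of $C$ to a node of $A(v)\cap C$;
- the *exit path*, from $v$ to the center of $M(v)$.

Together they induce a connected subgraph. The exit path depends only on $v$ and has weight at most $2W(v)$.

The entry path has weight at most $2\cdot2^{j(e)}$. This is clear if its ends are distinct. If it is a single node, use part 4 of the lemma. Either $C$ is a terminal of weight $1$, or $C=M(v')$ for some $v'$. In the second case $w(v')\le2^{j(e)}$, and every other $u\in C$ has $w(u)\le2\delta(u,v')\le 2\cdot 2^{j(e)}$.

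Let $F_e=\sum\{d_i:e\in\mathcal E_i\}$, so that $F_e\le\Delta$.

**Claim 2.5** $\sum_e2^{j(e)}g(F_e)\le J\,(K+\mathsf{opt})$.

**Proof:** At most $J$ steps start at a given cluster $C$. Suppose that $C$ has level $j\ge1$. Every commodity with a step $e$ starting at $C$ has a hub $v$ with $M(v)=C$. Hence $2^jg(F_e)\le\sum_{v:M(v)=C}W(v)g(h_v)$, and these bounds sum to $K$ over all $C$. If $C=\{s\}$ has level $0$, then $g(F_e)$ is at most what the optimum pays at $s$. $\square$

### 2.3 Keeping or releasing a hub

For every step $e$, assign each commodity $i$ with $e\in\mathcal E_i$ to one node of $H_i$ that realizes $e$. Let $L_{e,v}$ be the demand assigned to $v$. By Lemma 2.4,

$$L_{e,v}\le h_v\le\Delta,\qquad\sum_eL_{e,v}\le2k\,h_v.\tag{3}$$

The entry paths may now be too expensive, because $\sum_vg(L_{e,v})$ can be much larger than $g(F_e)$. We keep some of the assignments and release the others. All the released demand of a step will travel together through a single hub.

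**Lemma 2.6** *For every step $e$ with $F_e>0$, one can divide the nodes with $L_{e,v}>0$ into kept and released nodes, and compute numbers $p_{e,v}\in[0,1]$ for these nodes, so that the following holds. Let $F'_e$ be the released demand.*

1. *$\sum_{v\text{ kept}}g(L_{e,v})\le4\rho\,g(F_e)$.*
2. *If $F'_e>0$, then $\sum_vp_{e,v}\ge1$, and $F'_e\,p_{e,v}\le L_{e,v}$ for all $v$.*
3. *If $p_{e,v}>0$, then $\tau=\lceil1/p_{e,v}\rceil$ satisfies $g(k\tau h_v)\le\rho\,\tau\,g(h_v)$.*

**Proof:** Drop the index $e$ and put $\Gamma=2\rho\,g(F)$. Keep every $v$ with $g(L_v)/L_v<\Gamma/F$, and give it $p_v=0$. These nodes contribute at most $\Gamma$ to the sum in part 1.

Number the other nodes $1,\dots,q$ so that $L_1\ge\dots\ge L_q$. For $1\le r,s\le q$, let

$$B_s=L_s+\dots+L_q,\qquad p_r(s)=\min\{g(L_r)/\Gamma,\ L_r/B_s\}.$$

Let $s$ be the least index with $\sum_{r=1}^qp_r(s)\ge1$. Keep $1,\dots,s-1$, release $s,\dots,q$, and set $p_r=p_r(s)$ for all $r$. If there is no such index, put $s=q+1$, keep all the nodes, and set every $p_r$ to $0$. Part 2 is immediate.

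For part 1, suppose $s>1$. Then
$$\sum_rp_r(s-1)<1=\sum_{r\ge s-1}L_r/B_{s-1}.$$
So $g(L_r)/L_r<\Gamma/B_{s-1}$ for some $r\ge s-1$. The ratio $g(L_r)/L_r$ is non-decreasing in $r$, so this inequality holds for all $r\le s-1$. For these indices $p_r(s-1)=g(L_r)/\Gamma$, and therefore $\sum_{r<s}g(L_r)<\Gamma$.

For part 3, let $p=p_r>0$ and $L=L_r$. Both terms that define $p$ are at least $L/F$. Hence $L/p\le F$ and $\tau\le\Delta$. Also,

$$\frac{\tau\,g(L)}{g(\tau L)}\ \ge\ \frac{g(L)}{p\,g(L/p)}\ \ge\ \frac{\Gamma}{g(F)}\ >\ \rho .$$

Apply (1) with $x=L$, $y=h_v$ and this $\tau$. The first term exceeds $\rho$, so the second is at most $\rho$. $\square$

### 2.4 Proof of Theorem 1.2

For every $v$ with $p_v:=\max_ep_{e,v}>0$, put $\tau_v=\lceil1/p_v\rceil$ and $Z_v=k\tau_vh_v$. Form a facility location instance with these nodes as facilities. The clients are the steps $e$ with $F'_e>0$. Opening $v$ costs $W(v)g(Z_v)$. Client $e$ may use $v$ if $p_{e,v}>0$, at cost $W(v)g(Z_v)F'_e/Z_v$.

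The numbers $p_v$ and $p_{e,v}$ form a fractional solution. We have $p_v\le2/\tau_v$. By (3) and Lemma 2.6, we also have $\sum_eF'_ep_{e,v}/Z_v\le2/\tau_v$. The fractional cost is therefore at most

$$\sum_v4W(v)\,g(Z_v)/\tau_v\le4\rho K.$$

Theorem 2.1 gives an integral solution of cost $O(\rho\log N)K$. Send the released demand of every step through the facility chosen for that step, and send the kept demand through its original hubs. Let $T_i$ be the union of the entry and exit paths used by $i$. This solution is feasible by Lemma 2.4.

By subadditivity, we may pay for each path separately. The exit paths cost at most $2K$ for the kept demand. By (2), they cost $O(\rho\log N)K$ for the released demand. The entry paths of step $e$ cost at most $2\cdot2^{j(e)}(4\rho+1)g(F_e)$. By Claim 2.5, the total cost is $O(\rho\log N)(K+\mathsf{opt})$, and Lemma 2.3 completes the proof. $\square$

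## 3 Algorithm for 2-SF

In this section we prove Theorem 1.3. We minimize $w(S)+\sum_id_iw(S_i)$ for arbitrary positive rationals $d_i$. After scaling, this covers both problems in the theorem.

At each distance scale we handle light nodes by packing and heavy nodes by set cover. This idea comes from [4, 11]. The additional task here is to bound the cost of joining bought nodes to rented ones, since the rented nodes change with the scenario.

### 3.1 The LP used

Move the terminals to leaves of weight $0$, as in Section 2. At the loss of a factor $32$, assume that every positive weight is one of $32,32^2,\dots$. Put $r_j=32^j$ for $0\le j\le J$, where $J$ is the least index with $r_J\ge w(V)$.

Solve the following LP over nonnegative vectors $x$ and $y_i$ indexed by $V$:

$$
\begin{array}{ll}
\min & w\cdot x+\sum_id_i\,(w\cdot y_i)\\
\text{s.t.}& \text{the node capacities } x+y_i \text{ admit a unit } st\text{-flow, for every } i \text{ and every } \{s,t\}\in D_i .
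\end{array}
$$

Put $z=x+\sum_id_iy_i$. Then $w\cdot z\le\mathsf{opt}$.

Let $\gamma(u,v)$ be the least total weight of the interior nodes of a $uv$-path. It satisfies $\gamma(u,v)\le\gamma(u,b)+w(b)+\gamma(b,v)$. Put $a_j(v)=\min\{1,w(v)/r_j\}$ if $w(v)\ge r_j/(2n)$, and $a_j(v)=0$ otherwise.

A *row* is a pair $(s,j)$, where $s$ is a terminal and $0\le j\le J$. For a vector $q\ge0$ and $\lambda\in\{1,4\}$, its *mass* is

$$\mu_q^\lambda(s,j)=\sum\{a_j(v)\,q(v):\gamma(s,v)\le\lambda r_j\}.$$

**Claim 3.1** *If $\{s,t\}\in D_i$ and $r_j\le\gamma(s,t)$, then $\mu^1_{x+y_i}(s,j)\ge1/2$.*

**Proof:** On any $st$-path, take the shortest prefix of weight at least $r_j$. Its nodes satisfy $\gamma(s,v)\le r_j$, and their values $\min\{1,w(v)/r_j\}$ sum to at least $1$. Nodes lighter than $r_j/(2n)$ contribute at most $1/2$ to this sum. Now average over a path decomposition of the flow. $\square$

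### 3.2 Anchors

An *anchor* $\alpha$ consists of a node and a level $j$, such that the node has weight at most $r_j$. Its *radius* is $r(\alpha)=r_j$. Two anchors are *near* if $\gamma(\alpha,\beta)\le600\min\{r(\alpha),r(\beta)\}$.

**Lemma 3.2** *Given anchors of total radius $R$, one can compute a node set of weight at most $601R$ that contains them and connects every two of them that are near.*

**Proof:** Take a rooted spanning forest of the nearness graph. Every anchor pays for its own node and for a cheapest path to its parent. $\square$

**Lemma 3.3** *Given $q\ge0$ and $\lambda\in\{1,4\}$, one can compute anchors of total radius $O(\log n)\,(w\cdot q)$ with the following property. Every row $(s,j)$ with $\mu_q^\lambda(s,j)\ge1/4$ is assigned an anchor $\alpha$, of some level $j'\ge j$, such that*

$$\gamma(s,\alpha)\le9r_j\qquad\text{and}\qquad\mu_q^\lambda(s,l)\ge1/16\ \text{ for all } j\le l\le j'.$$

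**Proof:** For such a row, consider the nodes $v$ with $\gamma(s,v)\le\lambda r_j$. Let $X$ contain those with $r_j/(2n)\le w(v)\le r_j$, and let $Y$ contain those with $w(v)>r_j$. Call the row *light* if $\sum_{v\in X}w(v)q(v)\ge r_j/8$. Otherwise it is *heavy*, and then $q(Y)\ge1/8$.

At each level $j$, choose a maximal family of light rows with pairwise disjoint sets $X$. Make their terminals anchors of level $j$. The set $X$ of any light row meets that of a chosen row, so the row has an anchor with $\gamma(s,\alpha)\le(2\lambda+1)r_j\le9r_j$. A node belongs to sets $X$ at only $O(\log n)$ levels. Hence these anchors have total radius $O(\log n)\,(w\cdot q)$.

For a heavy row, let $\theta$ be the least weight for which $Y'=\{v\in Y:w(v)\le\theta\}$ has $q(Y')\ge1/16$. The nodes of $Y$ of weight at least $\theta$ then also have total $q$-value at least $1/16$.

Each $Y'$ is determined by a terminal and three thresholds, so there are $O(n^4)$ distinct sets $Y'$. The vector $16q$ hits them all fractionally. Theorem 2.1 therefore gives a hitting set of weight $O(\log n)\,(w\cdot q)$. Make each of its nodes an anchor whose radius equals its weight, and assign each heavy row an anchor in its set $Y'$.

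If this anchor has level $j'$, then $r_j<r_{j'}\le\theta$. For $j\le l\le j'$, every node of $Y$ of weight at least $\theta$ is counted in $\mu_q^\lambda(s,l)$ with coefficient $1$. This gives the second inequality. $\square$

### 3.3 Proof of Theorem 1.3

**First stage.** Call a row *rich* if $\mu_z^4(s,j)\ge1/4$. Apply Lemma 3.3 with $q=z$ and $\lambda=4$. We call the resulting anchors *bought*, and denote their total radius by $R_0$. Let $S$ consist of the set that Lemma 3.2 gives for them, together with all nodes of weight $0$.

**Scenario $i$.** Apply Lemma 3.3 with $q=y_i$ and $\lambda=1$. We call the resulting anchors *rented*, and denote their total radius by $R_i$. A bought anchor $\alpha$ of level $l-1<J$ is *exposed* in scenario $i$ if some terminal $u$ satisfies

$$\gamma(u,\alpha)\le41\,r(\alpha),\qquad(u,l)\text{ is not rich},\qquad\mu^1_{y_i}(u,l)\ge1/16.$$

The set $S_i$ has two parts:

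- **(a)** the set that Lemma 3.2 gives for the rented and the exposed anchors together;
- **(b)** for every rented $\beta$, the interior of a cheapest path to one bought $\alpha$ with $r(\alpha)\ge r(\beta)$ and $\gamma(\alpha,\beta)\le297\,r(\beta)$, if such an $\alpha$ exists.

Any two candidates $\alpha,\alpha'$ in (b) satisfy $\gamma(\alpha,\alpha')\le595\,r(\beta)$, so they are near. Thus $S\cup S_i$ connects $\beta$ to all its candidates.

**Claim 3.4** *For every bought anchor $\alpha$, the scenarios in which it is exposed have $\sum d_i\le4$.*

**Proof:** Let $\alpha$ have level $l-1$. For each of these scenarios $i$, choose a terminal $u_i$ that witnesses the exposure. Let $u$ be one of the chosen terminals. Then $\gamma(u,u_i)\le83\,r(\alpha)\le3r_l$. So every node counted in $\mu^1_{y_i}(u_i,l)$ is also counted in $\mu^4_z(u,l)$. This gives $\sum d_i/16\le\mu_z^4(u,l)<1/4$. $\square$

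By Claim 3.4, the total cost is $O(R_0+\sum_id_iR_i)$, which is $O(\log n)\,(w\cdot z)$ by Lemma 3.3. It remains to prove feasibility.

**Claim 3.5** *The set $S\cup S_i$ connects every pair $\{s,t\}\in D_i$.*

**Proof:** We may assume $\gamma(s,t)>0$. Let $L$ be the largest index with $r_L\le\gamma(s,t)$, and consider the rows

$$(s,0),\dots,(s,L),(t,L),\dots,(t,0).$$

Give each rich row its bought anchor. Every other row in the list has $\mu_x^1<1/4$. By Claim 3.1 it has $\mu^1_{y_i}\ge1/4$, and we give it its rented anchor.

Since positive weights are at least $32$, the first and last anchors are joined to $s$ and $t$ through nodes of weight $0$. Consecutive anchors are near, because their $\gamma$-distance is at most $9r_j+9r_{j+1}=297r_j$, or at most $50r_L$ in the middle of the list. So consecutive anchors are connected if both are bought or both are rented.

Now let $\alpha$ be bought and $\beta$ rented, where $\beta$ belongs to row $(u,j)$ and $\alpha$ to a neighboring row. That row is $(u,j-1)$, $(u,j+1)$, or the level-$L$ row of the other terminal. In each case

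$$\mathrm{level}(\alpha)\ge j-1,\qquad\gamma(u,\alpha)\le41\,r(\alpha),\qquad\gamma(u,\alpha)\le288\,r(\beta).\tag{4}$$

Put $l=\mathrm{level}(\alpha)+1$. If $r(\alpha)<r(\beta)$ and $(u,l)$ is rich, let $\alpha'$ be the bought anchor of that row. Then $\gamma(u,\alpha')\le9r_l\le9\min\{r(\alpha'),r(\beta)\}$, so $\alpha'$ satisfies (4). Moreover $\gamma(\alpha,\alpha')\le329\,r(\alpha)$, so $S$ connects $\alpha$ to $\alpha'$. Replace $\alpha$ by $\alpha'$ and repeat. The level of $\alpha$ increases, so the process ends in one of two cases.

*Case 1: $r(\alpha)\ge r(\beta)$.* By (4), $\gamma(\alpha,\beta)\le297\,r(\beta)$. So $\alpha$ is a candidate in (b), and it is connected to $\beta$.

*Case 2: $r(\alpha)<r(\beta)$ and $(u,l)$ is not rich.* Here $j\le l\le\mathrm{level}(\beta)$, so Lemma 3.3 gives $\mu^1_{y_i}(u,l)\ge1/16$. Thus $\alpha$ is exposed. Also $\gamma(\alpha,\beta)\le41\,r(\alpha)+9r_j\le329\,r(\alpha)$, so (a) connects the two anchors. $\square$

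This completes the proof of Theorem 1.3.

## 4 A lower bound for Multicast-BB

We prove a slightly more general statement, in which two classes of nodes may have different tariffs.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $g_1,g_2$ be tariffs, and let $k,\tau$ and $x\le y$ be positive integers. A randomized reduction maps a 3SAT formula of size $\nu$ to an instance in which every node has tariff $g_1$ or $g_2$. Every commodity has demand $x$ and joins at most $k$ terminals to a common root. Both $N$ and the running time are $\nu^{O(\log 2k\tau y)}$. If the formula is satisfiable, then $\mathsf{opt}\le2$. Otherwise, with probability at least $1/3$,*

$$\mathsf{opt}\ \ge\ c\cdot\min\left\{\frac{\tau\,g_1(x)}{g_1(\tau x)},\ \frac{g_2(k\tau y)}{\tau\,g_2(y)}\right\}.$$

### 4.1 The Label Cover problem

**Label Cover**

*Instance:* A biregular bipartite graph with sides $A$ and $B$, an alphabet $\Sigma$, and a map $\phi_e:\Sigma\to\Sigma$ for every edge $e$.

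*Objective:* Label the vertices so as to maximize the fraction of satisfied edges. An edge $e=vu$, with $v\in A$ and $u\in B$, is satisfied if $\phi_e$ maps the label of $v$ to the label of $u$.

**Theorem 4.2 ([1, 21]; see [10] for regularity)** *There is a constant $C\ge1$ such that, for every $0<\eta\le1/2$, a 3SAT formula of size $\nu$ can be mapped in time $\nu^{O(\log1/\eta)}$ to a Label Cover instance with $|\Sigma|\le\eta^{-C}$. Its value is $1$ if the formula is satisfiable, and at most $\eta$ otherwise.*

Put
$$b=\lceil y/x\rceil,\qquad\kappa=kb,\qquad\eta=(2\tau\kappa)^{-40},\qquad\varepsilon_0=\frac1{8C}.$$
We need degrees at most $\tau$ and $\kappa$ on the two sides, and no short cycles. We obtain them by subsampling, as in [8, 20].

Take the instance of Theorem 4.2 and let $Z=32\tau\kappa|A||B|$. Replace the vertices of each side by equal numbers of copies, obtaining sides $A'$ and $B'$ with $|A'|=\kappa Z$ and $|B'|=\tau Z$. Replace every edge by all edges between copies of its ends. The value does not change, as is seen by choosing a random copy of every vertex. Each vertex of $B$ has $Q\ge\tau^2\kappa$ copies.

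Draw $m=\tau\kappa Z/32$ independent uniform edges of the new instance, called *samples*. Consider the multigraph that they form. A sample is *good* if its $A'$-end has degree at most $\tau$, its $B'$-end has degree at most $\kappa$, and it lies on no cycle of length $2$ or $4$.

A set $U\subseteq(A'\cup B')\times\Sigma$ *covers* an edge $e=vu$ if it contains both $(v,\alpha)$ and $(u,\phi_e(\alpha))$ for some label $\alpha$.

**Lemma 4.3** *If the formula is unsatisfiable, then with probability at least $1/3$ both of the following hold.*

1. *At least $3m/4$ samples are good.*
2. *No set $U$ with $|U|\le\varepsilon_0m$ and at most $\tau\kappa$ labels per vertex covers $m/2$ or more samples.*

**Proof:** Fix a sample. The expected numbers of other samples at its two ends are at most $\tau/32$ and $\kappa/32$. So each degree condition fails with probability at most $1/32$.

Given the $A'$-end of a sample, its $B'$-end equals a prescribed vertex with probability at most $1/Q$. The expected numbers of $2$-cycles and $4$-cycles through the fixed sample are therefore at most
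$$\frac{m}{|A'|Q}\qquad\text{and}\qquad\frac{m^3}{|A'|^2|B'|Q}.$$
Each is at most $1/32$. Thus a sample fails to be good with probability at most $1/8$. By Markov's inequality, part 1 fails with probability at most $1/2$.

Fix a set $U$ of the kind considered in part 2. Choosing a random label from $U$ at each vertex shows that $U$ covers at most a fraction $\eta(\tau\kappa)^2\le\eta^{1/2}$ of all edges. So it covers $m/2$ or more samples with probability at most $2^m\eta^{m/4}$.

Since $|A'|+|B'|\le64m$ and $\varepsilon_0\le1/8$, the number of possible sets $U$ is at most
$$(64\mathrm e\,|\Sigma|/\varepsilon_0)^{\varepsilon_0m}\le(2.5\,\eta^{-1/8})^m.$$
Hence part 2 fails with probability at most $(5\eta^{1/8})^m\le5/32<1/6$. $\square$

### 4.2 The reduction

The graph has three kinds of nodes:

- a root $r$, and a terminal $s_v$ for every $v\in A'$, all of weight $0$;
- *access nodes* $(v,\alpha)\in A'\times\Sigma$, with tariff $g_1$ and weight $w_1=1/(|A'|\,g_1(\tau x))$;
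- *core nodes* $(u,\beta)\in B'\times\Sigma$, with tariff $g_2$ and weight $w_2=1/(|B'|\,g_2(bx))$.

Join $s_v$ to every access node $(v,\alpha)$, and join $r$ to every core node. For every good sample $e=vu$ and every label $\alpha$, join $(v,\alpha)$ to $(u,\phi_e(\alpha))$.

For every $u\in B'$, divide the good samples at $u$ into at most $b$ groups of size at most $k$. Each group is a commodity of demand $x$, with one pair $\{s_v,r\}$ for each of its samples $vu$. The size and the running time are as stated in Theorem 4.1.

### 4.3 Analysis

**Lemma 4.4 (The YES instance)** *If the formula is satisfiable, then $\mathsf{opt}\le2$.*

**Proof:** Take a labeling that satisfies all edges. Route the pair of a sample $vu$ through the access node and the core node given by the labels of $v$ and $u$. This uses at most $|A'|$ access nodes, each with load at most $\tau x$. It uses at most $|B'|$ core nodes, each with load at most $bx$. $\square$

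**Lemma 4.5 (The NO instance)** *If both parts of Lemma 4.3 hold, then the lower bound of Theorem 4.1 holds with $c=\varepsilon_0/64$.*

**Proof:** A simple path from $s_v$ to $r$ visits first an access node and then a core node, which is adjacent to $r$. So we may assume that every pair uses a path with exactly one access node and one core node, and that each $T_i$ is the union of its paths.

Let $P$ be the number of access nodes used. Let $H$ be the number of pairs consisting of a commodity and a core node that it uses. We claim that $P+H>\varepsilon_0m$. Suppose otherwise.

Call a good sample $vu$ *foreign* if its path uses a core node $(u',\beta)$ with $u'\ne u$. Two foreign samples $vu$ and $v'u$ of one commodity cannot use the same core node, since $u,v,u',v'$ would then be a $4$-cycle of good samples. Hence there are at most $H\le\varepsilon_0m$ foreign samples.

Every other good sample is covered by the set $U$ of used access and core nodes, and $|U|\le\varepsilon_0m$. Remove from $U$ all labels of the vertices that have more than $\tau\kappa$ labels. There are at most $\varepsilon_0m/(\tau\kappa)$ such vertices, and they meet at most $\varepsilon_0m$ good samples. The remaining set covers at least $3m/4-2\varepsilon_0m\ge m/2$ samples. This contradicts Lemma 4.3 and proves the claim.

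Every used access node costs at least $w_1g_1(x)$. A core node is reached from at most $\kappa$ terminals, and each of these belongs to at most $\tau$ commodities. Its load is therefore at most $\kappa\tau x$. By concavity, it costs at least $w_2\,g_2(\kappa\tau x)/(\kappa\tau)$ per commodity that uses it. The total cost is at least

$$\varepsilon_0m\cdot\min\left\{w_1g_1(x),\ \frac{w_2\,g_2(\kappa\tau x)}{\kappa\tau}\right\}=\frac{\varepsilon_0}{32}\min\left\{\frac{\tau\,g_1(x)}{g_1(\tau x)},\ \frac{g_2(k\tau bx)}{\tau\,g_2(bx)}\right\}.$$

Finally, $y\le bx\le2y$, so $g_2(k\tau bx)\ge g_2(k\tau y)$ and $g_2(bx)\le2g_2(y)$. $\square$

This proves Theorem 4.1. Theorem 1.4 follows by taking $g_1=g_2=g$ and a triple that attains the maximum in (1).

**Proof of Corollary 1.5:** Take $k=2^{\lceil\log_2\nu\rceil^{p}}$ for a constant integer $p>1/\varepsilon$. In each case below, $x=1$, and $\tau$ and $y$ are polynomial in $k$. The reduction then takes quasi-polynomial time, and $\log N=O((\log k)^{1+1/p})$. So both $\mathrm{polylog}\,N$ and $2^{\log^{1-\varepsilon}N}$ are $k^{o(1)}$. An algorithm whose ratio is asymptotically smaller than the gap would decide 3SAT with bounded error, after repetition.

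For part 1, take $y=1$ and $\tau=\lceil k^{a/(2-2a)}\rceil$, which gives gap $\Omega(k^{a/2})$. For part 2, take $y=\tau=k$, which gives gap $\Omega(k)$.

For part 3, take $g_1(f)=\min\{f,1\}$, $g_2(f)=f$, $y=1$ and $\tau=k$. The gap is $\Omega(k)$. Make the $q$ commodities equally likely scenarios. Give the access nodes first-stage price $w_1$ and inflation factor $q$. Give the core nodes first-stage price $qw_2$ and inflation factor $1$. A node used in $f$ scenarios then costs exactly $w_1g_1(f)$ or $w_2g_2(f)$, respectively. $\square$

## 5 Open problems

1. Does Multicast-BB admit ratio $O(\rho_g\log N)$ for every tariff?
2. Which quantity replaces $\rho_g$ when the nodes draw their tariffs from a given family? Theorem 4.1 gives a lower bound for every two members of the family.
3. Does Theorem 1.3 extend to any fixed number of stages?

## 6 Appendix

### 6.1 Proof of Proposition 1.1

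Taking $\tau=1$ in (1) gives $\rho_g\ge1$. The inequality $g(k\tau y)\le k\tau g(y)$ gives $\rho_g\le k$.

1. Let $g(f)=\min\{f,M\}$. If $\tau x\le M$, the first term of (1) equals $1$. Otherwise $\tau g(y)\ge M$, and the second term is at most $1$.

2. The two terms are $\tau^{1-a}$ and $k^a/\tau^{1-a}$. Their product is $k^a$, which gives the upper bound. The choice $\tau=\lceil k^{a/(2-2a)}\rceil$ gives the lower bound.

3. For $x=1$ and $y=\tau=k$, the two terms are $(k+1)/2$ and $(k+k^3)/(2k^2)$.

4. Put $M=g(\Delta)/g(1)$ and $\lambda=g(\Delta)/g(M)$, so that $1\le\lambda\le M\le\Delta$. Monotonicity of $g(f)$ and of $g(f)/f$ gives
$$g(f)\le g(1)\min\{f,M\}\le\lambda\, g(f)\qquad\text{for }1\le f\le\Delta.$$
Let $\tau_0=M/\sqrt\lambda$, which lies in $[1,M]$. Take $x=y=1$, $k=\Delta$ and $\tau=\lceil\tau_0\rceil\le2\tau_0$. The first term of (1) is at least $\tau_0g(1)/g(\tau_0)\ge\tau_0g(1)/g(M)=\sqrt\lambda$. The second is at least $M/\tau\ge\sqrt\lambda/2$. Hence $\lambda\le4\rho_g(\Delta,\Delta)^2$. $\square$
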